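# COHERENT MULTIPLE-REUSE RUNS STABLE POLYNOMIAL NETWORKS AT A NEAR-OPTIMAL QUERY COST, CUBIC IN DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum linear algebra can apply one layer of a neural network at a cost that barely depends on its width. Stacking layers is harder: composing nonlinear layers directly has a cost exponential in the depth, and measuring between them loses information. This paper determines the query cost of depth, up to logarithmic factors, for networks whose layers are polynomials with block-encoded coefficients of bounded normalization. Suppose the depth is $L$, the activations have norm at most $\rho\le1$, the output has norm at least $\rho/2$, and the Jacobians between layers have norm at most $\kappa$ along the actual forward pass. Put $\Lambda=\kappa L$ and $R=\max\{1,\rho\Lambda\}$. We prepare the output state with $\widetilde O(\Lambda R^2)$ queries, independently of the width and with polylogarithmic dependence on the error. We also prove that $\widetilde\Omega(\Lambda R^2)$ queries are necessary when $\kappa\ge128$ and the depth and width are not too small. For activations of unit size, the cost is therefore $\widetilde\Theta((\kappa L)^3)$. The algorithm stores all earlier activations in a reusable bosonic register. For real networks of constant degree, the same register yields the gradient state within the cubic bound.

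## 1 INTRODUCTION

Deep networks owe much of their power to the repeated composition of nonlinear layers. A quantum computer can hold an $n$-dimensional activation in $\log n$ qubits and can apply many large linear maps to it efficiently. Whether this is useful for deep learning depends on how the cost grows with the number of layers.

One family of quantum neural networks composes the layers coherently. Guo et al. (2024) build transformer layers from block-encodings. Rattew et al. (2025) implement $L$ residual blocks at cost $\mathrm{polylog}(n/\epsilon)^L$ and suggest that this growth may be unavoidable. A second family inserts tomography between layers (Kerenidis et al., 2020). Our starting point is the measurement information multiple-reuse (MIMR) scheme (Anonymous), which passes every earlier measurement record forward through the residual connections of a vision transformer. Its stated cost is linear in depth at a fixed tomography error. The effect of that error on the output is assessed numerically.

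The same question arises for nonlinear dynamics. The algorithm of Leyton & Osborne (2008) is exponential in the number of steps. Carleman linearization is efficient when dissipation dominates the nonlinearity (Liu et al., 2021; Krovi, 2023), and it has been extended under other smallness, stability or non-resonance conditions (Jennings et al., 2025; Wang et al., 2026; Wu & Li, 2026). Bravyi et al. (2026) treat noise-driven systems, and Lloyd et al. (2020) propose a mean-field scheme with a heuristic error analysis. The known exponential lower bounds use trajectories that separate exponentially fast (Liu et al., 2021; Lewis et al., 2024). These results do not identify the cost of a computation that is strongly nonlinear and numerically stable.

In this work we identify that cost for polynomial layers with block-encoded coefficients, activations of norm at most $\rho\le1$, and an output of comparable norm. Let $\Lambda$ be the depth times the largest norm of a Jacobian between two layers. An affine network costs $\widetilde O(\Lambda)$ queries with a linear-system solver. We show that **nonlinearity multiplies this cost by $R^2$, where $R=\max\{1,\rho\Lambda\}$, and that this is optimal up to logarithms.** The number $R$ plays the role of the ratio that Carleman linearization needs to be small, and here it may be arbitrarily large. The lower bound requires a sensitivity bound of at least 128 and mild conditions on depth and width. It applies to every quantum algorithm, including those that measure between layers and reuse the outcomes.

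## 2 COHERENT MULTIPLE-REUSE OF ACTIVATIONS

### 2.1 MOTIVATION: WHAT SHOULD BE PASSED BETWEEN LAYERS

A quadratic layer consumes two copies of its input. If each copy is recomputed from the start, the cost at least doubles with every layer, so intermediate results must be stored and reused.

An $\ell_\infty$ estimate is a classical record and can be reused freely. For a dense activation, however, its guarantee can be empty. Any two vectors with entries $\pm n^{-1/2}$ are within $2n^{-1/2}$ in $\ell_\infty$ norm, even when they are orthogonal. We keep the principle of MIMR that the records of *all* earlier layers remain available, and we make the records quantum.

### 2.2 THE RESERVOIR

We store the activation $x_\ell$ as a bosonic coherent state of amplitude $\sqrt{K_\ell}\,x_\ell$. This state contains a Poisson number of particles, each in the state $x_\ell/\|x_\ell\|$. The **reservoir** is

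$$\varphi(\tau)=\bigotimes_{\ell=1}^{L}\big|\sqrt{K_\ell}\,x_\ell\big\rangle_{\rm coh},\qquad K_\ell=K\max\{0,\tau-\ell+1\},\qquad 0\le\tau\le L. \tag{1}$$

It is empty at $\tau=0$ and holds every layer at $\tau=L$.

A coherent state is an eigenvector of the annihilation operators $a_\ell$. The layer equation $x_\ell=F_\ell(x_{\ell-1})$ therefore becomes a linear equation for the reservoir:

$$D_\ell\,\varphi=0,\qquad D_\ell=a_\ell-\sqrt{K_\ell}\,F_\ell\!\left(a_{\ell-1}/\sqrt{K_{\ell-1}}\right). \tag{2}$$

The stacked operator $D$ is built from the weights alone. We use it to reflect about $\varphi(\tau)$, and we use these reflections to increase $\tau$.

The proof rests on two estimates.

1. With the triangular profile in (1), only $N=\widetilde O(R^2)$ particles are needed to make the nonlinear part of $D$ small relative to its linear part near $\varphi$ (Lemma C.3).
2. Although we prove no spectral gap for $D$, all of its unwanted near-null vectors are almost orthogonal to the states that the algorithm visits (Lemma C.4).

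Consequently a reflection costs $\widetilde O(\Lambda\sqrt N)$ queries. The path takes $\widetilde O(\sqrt N)$ reflections, for a total of $\widetilde O(\Lambda R^2)$.

Several ingredients are borrowed. The coherent-state form of Carleman linearization is classical (Kowalski & Steeb, 1991). Hamiltonians $g(a)^\dagger g(a)$ are used to stabilize cat qubits (Puri et al., 2017). Following a path of overlapping states is due to Aharonov & Ta-Shma (2003) and Wocjan & Abeyesinghe (2008), and we use eigenstate filtering as in Lin & Tong (2020). Counting excitations above a condensate follows Pickl (2011), and Chen et al. (2026) apply it to the reuse of quantum data. Lemma C.4 is a decay estimate in the spirit of Agmon (1982).

## 3 DEEP QUANTUM NETWORKS

Let $V=\mathbb C^n$. A network of width $n$ and depth $L$ is a recursion

$$x_\ell=F_\ell(x_{\ell-1}),\qquad F_\ell(x)=\sum_{k\ge0}W_{\ell,k}\,x^{\otimes k},\qquad \ell=1,\dots,L,$$

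with linear maps $W_{\ell,k}:V^{\otimes k}\to V$. We set $x_0=0$ and take $F_1$ to be constant, so that $x_1=W_{1,0}$ is the input. The Jacobian from layer $s$ to layer $\ell$ is $\Phi_{\ell,s}=F'_\ell(x_{\ell-1})\cdots F'_{s+1}(x_s)$, with $\Phi_{\ell,\ell}=I$.

**Definition 3.1** *Let $\alpha,\kappa\ge1$ and $0<\rho\le1$ be known. A network is $(\alpha,\rho,\kappa)$-regular if the following hold.*

1. *Access. There are known $\alpha_k\ge0$ with $\sum_k2^k\alpha_k\le\alpha$. One query applies a controlled block-encoding of $W_{\ell,0}/(\rho\alpha_0)$ or of $W_{\ell,k}/\alpha_k$ for $k\ge1$, or its inverse. The address $(\ell,k)$ may be in superposition. Terms with $\alpha_k=0$ are absent.*
2. *Size. $\|x_\ell\|\le\rho$ for all $\ell$, and $\|x_L\|\ge\rho/2$.*
3. *Sensitivity. $\|\Phi_{\ell,s}\|\le\kappa$ for $1\le s\le\ell\le L$.*

Write $\Lambda=\kappa L$ and $R=\rho\Lambda$. From now on we assume $R\ge1$. If $R<1$, dividing all activations by $R$ gives a regular network with $R=1$ and the same oracle. The notation $\widetilde O$ hides powers of logarithms of $1/\epsilon$ and the other parameters, but no dependence on $n$.

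**Theorem 3.2 (Query complexity of the forward pass)** *For every $(\alpha,\rho,\kappa)$-regular network and $0<\epsilon<1/2$, the state $x_L/\|x_L\|$ can be prepared within trace distance $\epsilon$ using*

$$O\!\left(\alpha^3\Lambda R^2\log^6(\alpha\Lambda/\epsilon)\right)$$

*queries. The number of other gates is polynomial in $\alpha$, $\Lambda$, $\log(n/\epsilon)$ and the number of oracle ancillas.*

**Remark.** Condition 3 concerns one trajectory. No dissipation or global Lipschitz bound is assumed, and individual layers may expand. The independence of $n$ is a quantum effect. Affine networks with $\kappa=1$ and constant depth already express Forrelation, so sampling their output classically takes $\Omega(\sqrt n/\log n)$ queries to the weights (Aaronson & Ambainis, 2018).

### 3.1 FRAMEWORK

#### 3.1.1 ADMISSIBLE LAYERS

Suppose the weight matrices are block-encoded contractions.

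- **Residual connections** add 1 to $\alpha_1$.
- **Feedforward layers** $W_2\,\sigma(W_1x)$ with $\sigma(z)=\sum_{k\ge1}c_kz^k$ have $\alpha_k=|c_k|$, because the entrywise $k$-th power is a partial isometry applied to $x^{\otimes k}$. Entire functions such as erf and GELU give constant $\alpha$.
- **Windowed attention without softmax** maps each $d\times w$ window $X$ to $W_vX(W_kX)^{T}W_qX$. Its coefficient matches three window labels and contracts one token index and one feature index, so $\alpha_3=\sqrt{dw}$.

A regular vision transformer built from these layers therefore costs $\widetilde O((dw)^{3/2}(\kappa L)^3)$ queries, whatever the number of tokens.

#### 3.1.2 SAVING AND LOADING

In MIMR, a layer is saved by tomography and loaded from qRAM. Here, saving means preparing $\varphi(L)$. Loading means applying $e^{\pm iY/4}$, where

$$Y=\sum_\ell|\ell\rangle\langle\ell|\otimes\left(x_\ell\langle\bot|+|\bot\rangle x_\ell^\dagger\right)$$

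and $|\bot\rangle$ is a basis state orthogonal to $V$. Up to negligible error, a load leaves the reservoir unchanged.

### 3.2 FORWARD PASS

The procedure is as follows. Its implementation is in Appendix C, and Theorem 3.2 is proved in Appendix D.

**Algorithm 1** Forward pass.

1. Double the depth by appending identity layers.
2. Start with the empty reservoir $\varphi(0)$.
3. Move along a fixed grid from $\tau=0$ to $\tau=L$. At each step, use fixed-point amplitude amplification with the reflections obtained from $D$.
4. Measure the particle numbers of the appended layers and output one of their particles.

### 3.3 BACKPROPAGATION

The backward pass needs the activations of all layers, and the reservoir supplies them.

**Theorem 3.3 (Reuse and backpropagation)** *Consider a regular network of constant degree with constant $\alpha$.*

*(a) Any algorithm making $S$ controlled calls to $e^{\pm iY/4}$ can be simulated to error $\epsilon$ with $\widetilde O(\Lambda R^2+S\Lambda R)$ queries.*

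*(b) Suppose the network is real and a real unit vector $c$ is given by a state-preparation oracle. The normalized gradient of $\langle c,x_L\rangle$ with respect to all coefficients $W_{\ell,k}$ can be prepared as a quantum state, to error $\epsilon$, with $\widetilde O(\Lambda^2R)$ queries.*

For $\rho=1$, both passes cost $\widetilde O((\kappa L)^3)$.

### 3.4 CONTINUOUS DEPTH

**Corollary 3.4** *Let $\dot u=M_0+M_1u+\beta M_2u^{\otimes2}$ on $[0,T]$, where $T\ge1$, $0\le\beta\le1$, and $u(0),M_0,M_1,M_2$ are block-encoded contractions. Suppose $\|u(t)\|\le1$, $\|u(T)\|\ge1/2$, and $\|\partial u(t)/\partial u(s)\|\le\kappa$ along the solution for $s\le t$. Then $u(T)/\|u(T)\|$ can be prepared to error $\epsilon$ with $\widetilde O(\kappa T(1+\beta\kappa T)^2)$ queries.*

## 4 OPTIMALITY

**Theorem 4.1 (Matching lower bound)** *Let $\kappa\ge128$, $L\ge64\log_2^2\Lambda$, $1\le R\le\Lambda$ and $n\ge\kappa R^2$. There is a family of real quadratic $(9,\rho,\kappa)$-regular networks of depth $L$ and width $n$ for which preparing $x_L/\|x_L\|$ within trace distance $1/3$ requires*

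$$\Omega\!\left(\Lambda R^2/\log^3\Lambda\right)$$

*queries. The bound still holds if the algorithm may also read individual weight entries in superposition.*

The idea, ignoring logarithms, is that depth $L$ and sensitivity $\kappa$ suffice to perform Boolean logic on coordinates of size $1/\Lambda$. A vector of norm $\rho$ has room for $R^2$ such coordinates. Each can first be loaded with a bit that costs $\Lambda$ queries to learn, and the network then computes the parity of these bits. Error-correcting gates keep the sensitivity bounded. The proof is in Appendix E.

## 5 CONCLUSION

For constant $\alpha\ge9$ and in the range of Theorem 4.1, the query complexity of a regular network is $\widetilde\Theta(\Lambda R^2)$. It rises from linear in $\kappa L$ for weak nonlinearity to cubic for activations of unit size. Reusing all earlier activations in quantum form attains this bound, and no strategy for reusing measurement outcomes can improve on it by more than logarithmic factors.

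## 6 LIMITATIONS

Optimality is proved for forward-pass queries, with the layer address allowed in superposition. The gate count, Theorem 3.3 and Corollary 3.4 are upper bounds only. The algorithm needs a fault-tolerant computer and a known bound on $\kappa$, which can be exponential in $L$ for an arbitrary network.

The nonlinearities act on amplitudes, whereas the MIMR transformer applies digital arithmetic to each token. Global attention and data-dependent normalization do not in general satisfy Definition 3.1 with $\alpha$ independent of $n$. Finally, the hard networks are shown to be stable only along their trajectories. Globally nonexpansive networks might be cheaper.

## REFERENCES

S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 2018.

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton, 1982.

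D. Aharonov and A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. *STOC*, 2003.

A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.

Anonymous. Measurement information multiple-reuse allows deeper quantum transformer. Manuscript.

S. Bravyi, A. Byrne, M. Zayats and S. Zhuk. Quantum algorithms for stochastic nonlinear differential equations. arXiv:2606.08349, 2026.

S. Chen, R. O'Donnell, A. Pelecanos and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

P. Costa et al. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. *PRX Quantum*, 2022.

A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. Full version: arXiv:1806.01838.

N. Guo et al. Quantum linear algebra is all you need for transformer architectures. arXiv:2402.16714, 2024.

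D. Jennings et al. Quantum algorithms for general nonlinear dynamics based on the Carleman embedding. arXiv:2509.07155, 2025.

I. Kerenidis, J. Landman and A. Prakash. Quantum algorithms for deep convolutional neural networks. *ICLR*, 2020.

K. Kowalski and W.-H. Steeb. *Nonlinear Dynamical Systems and Carleman Linearization*. World Scientific, 1991.

H. Krovi. Improved quantum algorithms for linear and nonlinear differential equations. *Quantum*, 2023.

D. Lewis, S. Eidenbenz, B. Nadiga and Y. Subaşı. Limitations for quantum algorithms to solve turbulent and chaotic systems. *Quantum*, 2024.

S. Leyton and T. Osborne. A quantum algorithm to solve nonlinear differential equations. arXiv:0812.4423, 2008.

L. Lin and Y. Tong. Optimal polynomial based quantum eigenstate filtering with application to solving quantum linear systems. *Quantum*, 2020.

J.-P. Liu et al. Efficient quantum algorithm for dissipative nonlinear differential equations. *PNAS*, 2021.

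S. Lloyd et al. Quantum algorithm for nonlinear differential equations. arXiv:2011.06571, 2020.

P. Pickl. A simple derivation of mean field limits for quantum systems. *Lett. Math. Phys.*, 2011.

S. Puri, S. Boutin and A. Blais. Engineering the quantum states of light in a Kerr-nonlinear resonator by two-photon driving. *npj Quantum Inf.*, 2017.

A. Rattew, P.-W. Huang, N. Guo, L. Pira and P. Rebentrost. Accelerating inference for multilayer neural networks with quantum computers. arXiv:2510.07195, 2025.

K. Wang, Z. Jia, S. Veerapaneni and Z. Ding. Quantum algorithms for nonlinear differential equations via pivot-shifted Carleman linearization. arXiv:2605.20071, 2026.

P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. *Phys. Rev. A*, 2008.

H.-C. Wu and X. Li. Sparse Carleman embeddings for nonlinear discrete dynamical systems. arXiv:2610.35824, 2026.

T. Yoder, G. H. Low and I. Chuang. Fixed-point quantum search with an optimal number of queries. *Phys. Rev. Lett.*, 2014.

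## A SYMBOLS AND CONVENTIONS

Except in Appendices D.2 and D.4, the layers have finite degree $p\ge2$. The integer $\lambda$ controls the precision.

| Symbol | Value | Role |
|---|---|---|
| $h$ | $\sum_{j=1}^L1/j$ | Harmonic sum |
| $m$ | $(p+1)\lambda$ | Excitation limit |
| $K$ | $64\alpha^2\kappa^2mh$ | Slope of the profile (1) |
| $N$ | $\rho^2KL^2=64\alpha^2R^2mh$ | Bound on the mean particle number |
| $A$ | $3\alpha\sqrt N$ | Normalization of $D$ |
| $\theta$ | $\sqrt{L+1}\,2^{-m/2}$ | Truncation error |

Both $K$ and $N$ are at least $64m$. A quantity is **negligible** if it is at most $\mathrm{poly}(p,\alpha,\Lambda,\lambda)\,2^{-c\lambda}$ for an absolute constant $c>0$. We write $\approx$ for equality up to negligible norm. Square roots and polynomial multiples of negligible quantities are negligible.

## B BASIC TOOLS

### B.1 QUANTUM SUBROUTINES

A block-encoding of a contraction $B$ is a unitary having $B$ as its block between designated ancilla states. Block-encodings can be multiplied and linearly combined, and their normalizations multiply and add accordingly.

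**Fact B.1 (Gilyén et al., 2019)** *Let $B$ be a contraction.*

1. *If $f$ is an even real polynomial with $|f|\le1$ on $[-1,1]$, then $f(\sqrt{B^\dagger B})$ can be block-encoded with $O(\deg f)$ calls to a block-encoding of $B$ and its inverse.*
2. *For $0<t<1/2$ there is such an $f$, of degree $O(\lambda/t)$, with $f\ge1-2^{-\lambda}$ on $[0,t/2]$ and $|f|\le2^{-\lambda}$ on $[t,1]$.*
3. *For Hermitian $B$, $O(\lambda)$ calls implement $e^{\pm iB}$ to error $2^{-\lambda}$. Conversely, if $\|B\|\le1/2$, then $O(\lambda)$ controlled calls to $e^{\pm iB}$ block-encode $2B/\pi$ to error $2^{-\lambda}$.*

**Fact B.2 (Yoder et al., 2014)** *If unit vectors satisfy $|\langle\varphi,\varphi'\rangle|\ge1/2$, then a fixed sequence of $O(\lambda)$ gates of the forms $e^{i\vartheta|\varphi\rangle\langle\varphi|}$ and $e^{i\vartheta|\varphi'\rangle\langle\varphi'|}$ maps $\varphi$ to $\varphi'$, up to a phase and error $2^{-\lambda}$.*

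**Fact B.3 (Costa et al., 2022)** *Given a block-encoding of $B$, a bound $\|B^{-1}\|\le\Gamma$, and a preparation unitary for $c$, the state proportional to $B^{-1}c$ can be prepared to error $\epsilon$ with $\widetilde O(\Gamma)$ calls.*

**Fact B.4 (Ambainis, 2002)** *Suppose every valid input of a partial Boolean function has at least $M$ valid inputs at Hamming distance one with the opposite value. Then its bounded-error quantum query complexity is $\Omega(M)$.*

### B.2 FOCK SPACE

Let $\mathcal F=\bigotimes_{\ell=1}^L\bigoplus_{r\ge0}\mathrm{Sym}^r(V)$, with annihilation operators $a_{\ell,i}$. Put

$$a_\ell^{\otimes k}=\sum_{i_1,\dots,i_k}|i_1\cdots i_k\rangle\otimes a_{\ell,i_1}\cdots a_{\ell,i_k},\qquad a_\ell=a_\ell^{\otimes1},\qquad \hat n_\ell=a_\ell^\dagger a_\ell .$$

The commutation relations give

$$\|a_\ell^{\otimes k}\psi\|^2=\langle\psi,\hat n_\ell(\hat n_\ell-1)\cdots(\hat n_\ell-k+1)\psi\rangle. \tag{3}$$

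The same identity holds for $a=\sum_\ell|\ell\rangle\otimes a_\ell$ and $\hat n=\sum_\ell\hat n_\ell$.

The coherent state of amplitude $z$ is $e^{-\|z\|^2/2}\bigoplus_rz^{\otimes r}/\sqrt{r!}$. It is the vacuum of the shifted operators $b=a-z$, which obey the same commutation relations and the analogue of (3). We call $b^\dagger b$ the number of **excitations**. The coherent state of amplitude $z'$ has a Poisson number of these excitations, with mean $\|z-z'\|^2$. In particular, the two states have overlap of modulus $e^{-\|z-z'\|^2/2}$. Unbounded operators below are applied only to vectors with finite moments of $\hat n$ of all orders.

## C IMPLEMENTATION DETAILS

Fix $\tau$ and write $\varphi=\varphi(\tau)$. Define $D_\ell$ by (2) when $K_\ell>0$, recalling that $F_1$ is constant. When $K_\ell=0$, set $D_\ell=a_\ell$. Then $D=\sum_\ell|\ell\rangle\otimes D_\ell$ satisfies $D\varphi=0$. Excitations are counted relative to $\varphi$, so $b_\ell=a_\ell-\sqrt{K_\ell}\,x_\ell$.

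### C.1 TRUNCATION AND BLOCK-ENCODING

Let $P$ project onto the subspace of $\mathcal F$ on which $\hat n\le3N$ and $\hat n_\ell\le3\max\{K_\ell,K\}$ for all $\ell$. Define $P^+$ in the same way with 4 in place of 3. Each term of $D$ removes between 0 and $p$ particles, so

$$DP=PDP,\qquad PD=PDP^+. \tag{4}$$

**Lemma C.1** *If $\psi$ has at most $m$ excitations, then $\|(I-P)\psi\|\le\theta\|\psi\|$.*

**Proof** Each of the $L+1$ cutoffs has the form $\hat n'\le3M$. Here $M\ge64m$, and the amplitude of $\varphi$ on the modes concerned has squared norm at most $M$. The annihilation map $a'$ of those modes does not increase the number of excitations. On vectors with at most $m$ excitations, its norm is at most $\sqrt M+\sqrt m\le9\sqrt M/8$. Applying (3) with $k=m$ gives

$$(3M-m)^m\,\|\mathbf 1[\hat n'>3M]\,\psi\|^2\le\|a'^{\otimes m}\psi\|^2\le(81M/64)^m\|\psi\|^2 .$$

Since $3M-m\ge191M/64$, each cutoff removes weight at most $2^{-m}\|\psi\|^2$. The cutoffs commute, so a union bound finishes the proof. ∎

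**Lemma C.2** *We have $\|DP\|,\|PD\|\le A$. The operator $DP/A$ can be block-encoded with $O(1)$ queries and $\mathrm{poly}(N,L,p,\log n)$ other gates.*

**Proof** Write $D=a-v-\mathcal Wa$, where

$$v=\sum_\ell|\ell\rangle\otimes\sqrt{K_\ell}\,W_{\ell,0},\qquad \mathcal W=\sum_{\ell\ge2:\,K_\ell>0}|\ell\rangle\langle\ell-1|\otimes\sum_{k\ge1}\frac{\sqrt{K_\ell}}{K_{\ell-1}^{k/2}}W_{\ell,k}\big(I_V\otimes a_{\ell-1}^{\otimes(k-1)}\big).$$

On the range of $P^+$ we have $\|a\|\le2\sqrt N$ and $\|v\|\le\alpha_0\sqrt N$. Whenever $K_\ell>0$, we have $K_{\ell-1}=K_\ell+K$, so $\|a_{\ell-1}\|\le2\sqrt{K_{\ell-1}}$ on that range. Hence $\|\mathcal W\|\le\sum_{k\ge1}2^{k-1}\alpha_k$ there, and

$$\|DP^+\|\le(2+\alpha)\sqrt N\le A.$$

The two norm bounds follow from (4).

Each of these estimates is also an achievable normalization. Store a layer as a counter $r$ and a list of $\lfloor3N\rfloor$ registers of dimension $n$, of which the first $r$ are occupied.

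- The symmetrizer is an average of permutations, so it has normalization 1. Together with tests on the counters and the unused registers, it block-encodes $P$.
- The map $a_\ell$ moves the last occupied register out of list $\ell$, decrements the counter $r_\ell$, and multiplies by $\sqrt{r_\ell}$ through an ancilla rotation.
- For $a/(2\sqrt N)$, first prepare the label $\ell$ with amplitude $\sqrt{r_\ell/(4N)}$, then remove a register from that list.
- For $v/(\alpha_0\sqrt N)$, prepare $\ell$ with amplitude $\rho\sqrt{K_\ell/N}$ and make one query.
- For $\mathcal W$, take a linear combination over $k$, controlled on $\ell$, with one query.

Combining these gives the block-encoding. ∎

We regard both $\mathcal F$ and the hardware space as subspaces of the space of lists of unbounded length. Circuits act as the identity outside the hardware space.

### C.2 THE NONLINEAR PART IS RELATIVELY SMALL

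Expand $F_\ell(x_{\ell-1}+y)=x_\ell+\sum_{j=1}^pC_{\ell,j}y^{\otimes j}$. Since $\|x_{\ell-1}\|\le1$, the binomial theorem gives $\sum_j\|C_{\ell,j}\|\le\alpha$. Substituting into (2) yields

$$D=Jb-E.$$

For $\ell\ge2$ with $K_\ell>0$, the components are

$$(Jb)_\ell=b_\ell-\sqrt{K_\ell/K_{\ell-1}}\;\Phi_{\ell,\ell-1}b_{\ell-1},\qquad E_\ell=\sum_{j=2}^p\frac{\sqrt{K_\ell}}{K_{\ell-1}^{j/2}}\,C_{\ell,j}\,b_{\ell-1}^{\otimes j}.$$

For the other layers, $(Jb)_\ell=b_\ell$ and $E_\ell=0$. Thus $Jb$ removes exactly one excitation, and each term of $E$ removes between 2 and $p$.

**Lemma C.3** *(a) If $\psi\perp\varphi$, then $\|\psi\|\le\Lambda\|Jb\psi\|$.*

*(b) If $\psi$ has at most $m$ excitations, then $\|E\psi\|\le\frac18\|Jb\psi\|$.*

**Proof** Solving the triangular system gives, for $K_\ell>0$,

$$b_\ell=\sum_{s\le\ell}\sqrt{K_\ell/K_s}\;\Phi_{\ell,s}\,(Jb)_s . \tag{5}$$

The sequence $K_\ell$ is nonincreasing, so every block of $J^{-1}$ has norm at most $\kappa$. Therefore $\|J^{-1}\|\le\Lambda$. Since $\|\psi\|\le\|b\psi\|$ for $\psi\perp\varphi$, part (a) follows.

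For (b), take $\ell\ge1$ with $K_{\ell+1}>0$. Then $K_s\ge K(\ell+1-s)$ for $s\le\ell$, so $\sum_{s\le\ell}1/K_s\le h/K$. Cauchy–Schwarz in (5) gives, for every $\chi$,

$$\|b_\ell\chi\|\le\kappa\sqrt{K_\ell h/K}\;\|Jb\chi\| .$$

Apply this to $\chi=b_{\ell,i}\psi$ and sum the squares over $i$. Annihilation operators commute with each other, so

$$\|b_\ell^{\otimes2}\psi\|\le\kappa\sqrt{K_\ell h/K}\;\|b_\ell\,Jb\psi\| .$$

By (3) and $m\le K_\ell$, we have $\|b_\ell^{\otimes j}\psi\|\le K_\ell^{(j-2)/2}\|b_\ell^{\otimes2}\psi\|$ for $j\ge2$. Consequently

$$\|E_{\ell+1}\psi\|\le\alpha K_\ell^{-1/2}\|b_\ell^{\otimes2}\psi\|\le\alpha\kappa\sqrt{h/K}\;\|b_\ell\,Jb\psi\| .$$

Finally, $\sum_\ell\|b_\ell Jb\psi\|^2\le m\|Jb\psi\|^2$ and $\alpha\kappa\sqrt{mh/K}=1/8$. ∎

### C.3 OTHER NEAR-NULL VECTORS ARE FAR AWAY

Let $G=(DP)^\dagger DP$. Let $\mathcal L\subseteq P\mathcal F$ be spanned by the eigenvectors of $G$ in $P\mathcal F$ with eigenvalue at most $1/(4\Lambda^2)$. Let $Q_j$ project onto the vectors having between 1 and $j$ excitations.

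**Lemma C.4** *For every unit vector $\psi\in\mathcal L$, the norm $\|Q_\lambda\psi\|$ is negligible.*

**Proof** Define

$$\gamma_j=\max\{\|JbQ_j\psi\|:\psi\in\mathcal L,\ \|\psi\|\le1\}.$$

Fix $j$ with $j+p\le m$, take a maximizer $\psi$, and put $w=Q_j\psi$. We estimate $\langle Dw,D\psi\rangle$ in two ways.

Let $Z$ project onto at most $j-1$ excitations. Then $Dw=ZDw$, $ZJb\psi=Jbw$ and $ZE\psi=ZEQ_{j+p}\psi$. By Lemma C.3(b),

$$\mathrm{Re}\langle Dw,D\psi\rangle=\mathrm{Re}\langle Jbw-Ew,\;Jbw-ZEQ_{j+p}\psi\rangle\ \ge\ \tfrac78\gamma_j^2-\tfrac9{64}\gamma_j\gamma_{j+p}. \tag{6}$$

On the other hand, $\psi=P\psi$ and (4) give

$$\langle Dw,D\psi\rangle=\langle w,Q_jG\psi\rangle+\langle PD(I-P)w,\;D\psi\rangle .$$

The vector $G\psi$ belongs to $\mathcal L$ and has norm at most $1/(4\Lambda^2)$. Lemma C.3(a) therefore gives $\|w\|\le\Lambda\gamma_j$ and $\|Q_jG\psi\|\le\gamma_j/(4\Lambda)$. By Lemmas C.1 and C.2, the last inner product has modulus at most $A^2\theta$. Hence

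$$|\langle Dw,D\psi\rangle|\le\tfrac14\gamma_j^2+A^2\theta. \tag{7}$$

Combining (6) and (7) yields $\frac58\gamma_j^2\le\frac9{64}\gamma_j\gamma_{j+p}+A^2\theta$, and so

$$\gamma_j\le\tfrac14\gamma_{j+p}+2A\sqrt\theta .$$

Iterate this $\lambda$ times, starting at $j=\lambda$ and ending at $m$. Since $\gamma_m\le\|J\|\sqrt m\le2\kappa\sqrt m$,

$$\gamma_\lambda\le2\kappa\sqrt m\,4^{-\lambda}+3A\sqrt\theta .$$

By Lemma C.3(a), every unit $\psi\in\mathcal L$ satisfies $\|Q_\lambda\psi\|\le\Lambda\gamma_\lambda$, which is negligible. ∎

### C.4 REFLECTING ABOUT THE RESERVOIR

**Lemma C.5** *With $O(A\Lambda\lambda)$ queries one can block-encode a Hermitian contraction $\Pi$ such that $\Pi\xi\approx\langle\varphi,\xi\rangle\varphi$ for all unit vectors $\xi$ with at most $\lambda$ excitations. At the same cost one can apply $e^{i\vartheta|\varphi\rangle\langle\varphi|}$ to these vectors, restoring the ancillas, with negligible error.*

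**Proof** Take $f$ from Fact B.1 with $t=1/(2\Lambda A)$, and let $\Pi=f(\sqrt G/A)$. Write $\xi=\langle\varphi,\xi\rangle\varphi+Q_\lambda\xi$.

By Lemma C.1, $Q_\lambda\xi\approx PQ_\lambda\xi$. The component of the latter vector in $\mathcal L$ is negligible by Lemma C.4. The filter shrinks its remaining component by a factor of $2^{-\lambda}$. Thus $\Pi Q_\lambda\xi\approx0$.

Next, $D\varphi=0$ and (4) give $DP\varphi=-PD(I-P)\varphi$, which has norm at most $A\theta$. The component of $P\varphi$ on which $\sqrt G>1/(4\Lambda)$ therefore has norm at most $4\Lambda A\theta$. Hence $\Pi\varphi\approx\varphi$.

The polynomial $2f^2-1$ is also even and bounded by 1. Its block maps $\xi$ to within negligible distance of the unit vector $(2|\varphi\rangle\langle\varphi|-I)\xi$, so the ancillas are restored up to negligible error. Using this reflection under a control, we compute a flag for $\varphi$, apply the phase to the flag, and uncompute it. ∎

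## D PROOFS OF THE UPPER BOUNDS

### D.1 THEOREM 3.2 FOR FINITE DEGREE

Append $L$ identity layers and raise $\alpha_1$ by one so that they can be encoded. This changes the parameters by constant factors. We may thus assume that the last $L/2$ activations all equal $x_L$.

*The path.* Put $z=(\sqrt{K_\ell}\,x_\ell)_\ell$. For $t=1,\dots,L$, parametrize the interval $[t-1,t]$ by $\tau=t-1+s^2$ with $0\le s\le1$. Then $K_\ell=K(t-\ell+s^2)$ for $\ell\le t$, and $K_\ell=0$ otherwise. Consequently

$$\left\|\frac{dz}{ds}\right\|^2\le\rho^2K\sum_{\ell\le t}\frac{s^2}{t-\ell+s^2}\le\rho^2Kh .$$

Divide the concatenated parameter interval, of length $L$, into $\lceil\sqrt{Nh}\,\rceil$ equal steps. Consecutive amplitudes then differ by at most 1, so consecutive reservoirs $\varphi,\varphi'$ have overlap at least $e^{-1/2}>1/2$. This grid does not depend on the unknown activations.

*One step.* Fact B.2 maps $\varphi$ to $\varphi'$ with $O(\lambda)$ phase gates, and the ideal evolution stays in the span of these two vectors. Let $\nu\le1$ be the squared distance between their amplitudes. If $\nu=0$, the span contains no excitations. Otherwise, relative to either vector, a unit vector in the span has weight at most

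$$\frac1{e^\nu-1}\sum_{k>\lambda}\frac{\nu^k}{k!}\le\sum_{k>\lambda}\frac1{k!}$$

on more than $\lambda$ excitations. This is negligible, so Lemma C.5 implements each phase gate with negligible error on the ideal state. The circuits are unitary, so the errors add. We obtain $\varphi(L)$ up to a phase and negligible error.

*The output.* The last $L/2$ layers contain a Poisson number of particles, with mean at least

$$\frac{KL^2}{8}\cdot\frac{\rho^2}{4}=\frac N{32}\ge2m.$$

They are therefore nonempty except with negligible probability. After their counters are measured, each particle of the ideal reservoir is exactly in the state $x_L/\|x_L\|$.

*The cost.* Taking $\lambda=C\log(p\alpha\Lambda/\epsilon)$, rounded up, with a large constant $C$ makes the total error at most $\epsilon$. The number of queries is

$$Q=O\!\left(\sqrt{Nh}\cdot\lambda\cdot A\Lambda\lambda\right)=O\!\left(p\,\alpha^3\Lambda R^2h^{3/2}\lambda^3\right). \tag{8}$$

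The gate bound follows from Lemma C.2 and the circuits of Fact B.1. ∎

### D.2 THEOREM 3.2 FOR ARBITRARY DEGREE

**Lemma D.1** *Let holomorphic layers $F_\ell$ satisfy conditions 2 and 3 of Definition 3.1. Suppose we have access, as in condition 1, to degree-$p$ layers $\widetilde F_\ell$. Suppose that at $x_{\ell-1}$ the values of $\widetilde F_\ell$ and $F_\ell$ differ by at most $\rho\sigma$, and their derivatives differ by at most $\sigma\le1/2$. Then $O(Q)$ queries prepare $x_L/\|x_L\|$ to error $\epsilon+O(Q\sigma)$, with $Q$ as in (8).*

**Proof** Add to $\widetilde F_\ell$ the affine map $e_\ell+H_\ell x$ that restores the value and derivative of $F_\ell$ at $x_{\ell-1}$. Then $\|H_\ell\|\le\sigma$ and $\|e_\ell\|\le2\rho\sigma$. The corrected network has degree $p$ and the original activations and Jacobians.

Raise $\alpha_0$ and $\alpha_1$ by one. An oracle for the corrected network is obtained by linearly combining the given oracle with unitary dilations of $e_\ell/\rho$ and $H_\ell$. For a contraction $B$ we use the dilation

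$$\begin{pmatrix}B&\sqrt{I-BB^\dagger}\\ \sqrt{I-B^\dagger B}&-B^\dagger\end{pmatrix}.$$

It is within $O(\|B\|)$ of the known dilation of zero. Running the algorithm of Appendix D.1 with the dilations of zero instead changes its output by $O(Q\sigma)$. ∎

Truncating a regular network at degree $p$ satisfies the lemma with $\sigma=\alpha(p+1)2^{-p}$. We may therefore take $p=O(\log(\alpha\Lambda/\epsilon))$ in (8). This proves Theorem 3.2. ∎

### D.3 THEOREM 3.3

(a) Prepare $\varphi=\varphi(L)$, for which $K_\ell\ge K$ in every layer. Define

$$\widehat Y=\sum_\ell|\ell\rangle\langle\ell|\otimes K_\ell^{-1/2}\left(a_\ell\langle\bot|+|\bot\rangle a_\ell^\dagger\right).$$

The operator $P\widehat YP/4$ can be block-encoded without queries, as in Lemma C.2. Also $\|P\widehat Y\|=\|P\widehat YP^+\|\le4$.

For a unit vector $v$, the vector $\widehat Y(v\otimes\varphi)$ equals $Yv\otimes\varphi$ plus a vector of norm at most 1 with exactly one excitation. Lemmas C.1 and C.5 show that the Hermitian contraction $B=\frac14\Pi P\widehat YP\Pi$ satisfies

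$$B(v\otimes\varphi)\approx\tfrac14Yv\otimes\varphi$$

uniformly in $v$. Duhamel's formula then gives $e^{\pm iB}(v\otimes\varphi)\approx e^{\pm iY/4}v\otimes\varphi$.

By Fact B.1, this operation costs $O(A\Lambda\lambda^2)=\widetilde O(\Lambda R)$ queries. Taking $\lambda=O(\log(S\Lambda/\epsilon))$ controls the total error of $S$ calls.

(b) Put $g_\ell=\Phi_{L,\ell}^{T}c$. The gradient with respect to $W_{\ell,k}$ is $g_\ell\otimes x_{\ell-1}^{\otimes k}$. The stacked vector $g$ solves

$$J_0^{T}g=|L\rangle\otimes c,\qquad J_0=I-\sum_{\ell\ge2}|\ell\rangle\langle\ell-1|\otimes F'_\ell(x_{\ell-1}).$$

The nonzero blocks of $J_0^{-1}$ are the $\Phi_{\ell,s}$, so $\|J_0^{-1}\|\le\Lambda$.

By Fact B.1, $O(\lambda)$ loads block-encode $Y/(2\pi)$, and hence $x_\ell/(2\pi)$ controlled on $\ell$. Each $F'_\ell(x_{\ell-1})$ is a sum of constantly many terms $W_{\ell,k}(x_{\ell-1}^{\otimes i}\otimes I\otimes x_{\ell-1}^{\otimes(k-1-i)})$. Thus $J_0$ has a block-encoding with constant normalization and negligible error. Fact B.3 prepares $g/\|g\|$ with $\widetilde O(\Lambda)$ loads and queries.

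Now append a uniform superposition over $k=0,\dots,p$. Apply $k$ block-encodings of $x_{\ell-1}/(2\pi)$, and damp branch $k$ by $(2\pi)^{k-p}$. On success, the state is the normalized gradient. The branch $k=0$ alone gives a success probability bounded below by a constant, so $O(\log(1/\epsilon))$ attempts suffice. Apply (a) with $S=\widetilde O(\Lambda)$, and use $R\le\Lambda$. ∎

### D.4 COROLLARY 3.4

Use $\lceil8T\rceil$ equal time steps of length $\Delta\le1/8$, preceded by an input layer, so that $L=\lceil8T\rceil+1$. If $\beta<1/(\kappa L)$, raise $\beta$ to that value and scale $M_2$ down. Put $\rho=\beta$ and $x=\beta u$. Then $\dot x=\beta M_0+M_1x+M_2x^{\otimes2}$.

The flow over one step is $F(x)=\sum_j\Delta^jf_j(x)$, where $f_0(x)=x$ and

$$(j+1)f_{j+1}=\delta_{j0}\,\beta M_0+M_1f_j+M_2\sum_{i=0}^jf_i\otimes f_{j-i}.$$

The polynomial $f_j$ has degree at most $j+1$. Its degree-$k$ coefficient is a nonnegative combination of products of $j$ factors chosen from $\beta M_0,M_1,M_2$. Let $y_{jk}$ be the total weight of this combination. For $k=0$, each product contains a factor $\beta M_0$.

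The series $\sum y_{jk}t^j2^k$ solves $\dot y=1+y+y^2$ with $y(0)=2$. It is dominated coefficientwise by the solution $3/(1-3t)-1$ of $\dot y=(1+y)^2$. Hence

$$\sum_{j,k}y_{jk}\,4^{-j}2^k\le11.$$

Truncating at $j\le r$ therefore gives layers of degree $r+1$ with constant $\alpha$, whose oracle costs $O(r)$ queries. They satisfy Lemma D.1 with $\sigma=11\cdot2^{-r}$. Taking $r=O(\log(\kappa T/\epsilon))$ proves the corollary. ∎

## E PROOF OF THEOREM 4.1

**Parameters.** Put $\eta=\log_2\Lambda$. Let $q\ge2$ be the largest power of two that is at most $\kappa/64$. Let $t$ be the largest power of two that is at most $L/(32\eta)$, and let $B=\lfloor L/(4\eta)\rfloor$.

If $\rho tq\ge2$, set $r=1/(tq)$ and let $\mu$ be the largest power of four with $r\sqrt\mu\le\rho/2$. Otherwise set $\mu=1$ and $r=\rho/2$. In both cases,

$$\rho/4<r\sqrt\mu\le\rho/2,\qquad (\rho tq)^2/16\le\mu\le R^2 . \tag{9}$$

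**The Boolean problem.** The input consists of $\mu B$ strings $z_{i,j}\in\{\pm1\}^{q-1}$, where $0\le i<\mu$ and $1\le j\le B$. Each string is promised to have sum $s_{i,j}\in\{\pm1\}$. The task is to compute $s=\prod_{i,j}s_{i,j}$.

Flipping any of the $q/2$ majority entries of any string preserves the promise and changes $s$. By Fact B.4 and (9), the number of queries required is

$$\Omega(\mu Bq)=\Omega(\rho^2t^2q^3B)=\Omega(\Lambda R^2/\eta^3). \tag{10}$$

**The network.** There are four registers $x,u,v,w\in\mathbb R^\mu$ and one register $y\in\mathbb R^{\mu q}$. Their total dimension is $\mu(q+4)\le\kappa R^2\le n$. Every layer sets any remaining coordinates to zero. The input layer sets all entries of $x$ to $r$ and all other registers to zero.

*Stage I* has $B$ blocks. Block $j$ consists of the following linear layers, each of which zeroes the registers it does not write.

1. Write $y_i=x_i\,(z_{i,j},0)/\sqrt q\in\mathbb R^q$ for every $i$.
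2. Write into $x_i$ the sum of the entries of $y_i$, divided by $\sqrt q$.
3. Double $x$, and do so $\log_2q$ times.

The block multiplies $x_i$ by $s_{i,j}$.

*Stage II* has $\log_2\mu$ rounds. It is empty if $\mu=1$, and otherwise $tqr=1$. Its layers zero $y$ and preserve the other registers unless stated otherwise.

A *multiplication* of registers $a,b$ into an empty register $c$ applies $c\leftarrow c+a\odot b$ for $t$ layers and then doubles $c$ for $\log_2q$ layers. Here $\odot$ is the entrywise product. The result is $c=a\odot b/r$.

Round $j$ uses the permuted vector $x'_i=x_{i\oplus2^{j-1}}$ and performs the three multiplications

$$u=x\odot x'/r,\qquad v=u\odot u/r,\qquad w=u\odot v/r .$$

One further layer sets $x\leftarrow(3u-w)/2$ and clears $u,v,w$. The round thus maps $x_i$ to

$$r\,\psi(x_ix'_i/r^2),\qquad \psi(\zeta)=(3\zeta-\zeta^3)/2 .$$

Since $\psi(\pm1)=\pm1$, every entry of $x$ equals $rs$ after the last round. Since $\psi'(\pm1)=0$, the derivative of a whole round with respect to $x$ vanishes on the trajectory.

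*The output layer* writes

$$\frac\rho2e_0+\frac{\rho}{2r\mu}\Big(\sum_ix_i\Big)e_1=\frac\rho2(e_0+se_1),$$

where $e_0,e_1$ are two fixed basis vectors. Identity layers then pad the depth to $L$. There is room for this, because Stage I uses at most $L/4$ layers and Stage II uses at most

$$2\eta(3t+3\eta)\le3L/16+6\eta^2\le9L/32 .$$

**Access and size.** The constant, linear and quadratic coefficients have norms at most $\rho$, 2 and 1 respectively. We may take $(\alpha_0,\alpha_1,\alpha_2)=(1,2,1)$, which gives $\alpha=9$. At most four registers are nonzero at any time, and each has norm at most $r\sqrt\mu\le\rho/2$. The output has norm $\rho/\sqrt2$.

**Sensitivity.** Inject a unit first-order perturbation at any layer.

In Stage I, the Jacobian from the start of a block to any of its layers has norm at most 1. The Jacobian between any two layers of one block has norm at most $q$. A perturbation injected in Stage I therefore has norm at most $q$ throughout that stage.

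In a multiplication, the entries of $a$ and $b$ have modulus $r$. Because $tqr=1$, the perturbation of $c$ is at most $q$ times the amount injected into $c$, plus $\|\delta a\|+\|\delta b\|$. A perturbation injected at the start of a round or during it thus obeys

$$\|\delta x\|\le1,\quad\|\delta u\|\le q+2,\quad\|\delta v\|\le3q+4,\quad\|\delta w\|\le5q+6$$

until the last layer of that round. It leaves the round in register $x$ alone, with norm at most $4q+6$.

A perturbation that enters a round in $x$ alone produces perturbations at most $1,2,4,6$ times as large in $x,u,v,w$. It vanishes at the end of that round. The output layer enlarges a perturbation by a factor of at most 2. Altogether, every Jacobian has norm at most $8(4q+6)\le64q\le\kappa$.

**The reduction.** Only the first layer of each block in Stage I depends on the unknown strings. That layer is a known contraction followed by a diagonal matrix of input signs. A block-encoding query, or a query to a weight entry, can therefore be simulated with $O(1)$ queries to the strings.

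The two possible normalized outputs are orthogonal. A state within trace distance $1/3$ of the correct one determines $s$ with probability at least $2/3$. The theorem follows from (10). ∎
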